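# ϵ⁻⁴ Is the Price of Approximate Best Responses in Value-Based Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-based imitation learning needs $O(\log|\mathcal Q|/\epsilon^2)$ demonstrations when the learner can enumerate the class $\mathcal Q$ of action-value functions. The algorithm SPOIL replaces enumeration by best responses over $\mathcal Q$, but its guarantee is of order $\epsilon^{-4}$, which has been suspected to be loose. We prove that it is tight once best responses are approximate, and that no other full-batch algorithm improves it. With $A$ actions and a fixed horizon, the minimax sample complexity is
$$\Theta\big(\log|\mathcal Q|\,\log A/\epsilon^4\big).$$
The lower bound allows arbitrary output policies, unlimited computation and $|\mathcal Q|^{1/4}$ oracle calls. It extends to every learner whose guarantee holds for all approximately optimal answers. We then locate the source of the loss. If the optimizer sees only subsamples and forgets them, $\tilde O(\log|\mathcal Q|/\epsilon^2)$ samples suffice, with only a doubly logarithmic dependence on $A$. If it remembers earlier queries, the factor $\log A$ is unavoidable.

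---

Offline imitation learning asks for a policy whose return is close to that of an expert, given only the expert's state-action pairs. Value-based methods put no restriction on the expert and restrict the environment instead.

**Assumption 0.1** ($Q^\pi$-realizability). *A class $\mathcal Q$ of functions bounded by $1/(1-\gamma)$ contains $Q^\pi$ for every policy $\pi$.*

Two kinds of algorithms have been proposed for non-convex classes. The first keeps a weight for each member of $\mathcal Q$ or of a cover. For contextual bandits, Joshi et al. (2025) obtain $O(\log|\mathcal Q|/\epsilon^2)$ samples in this way. ILeNA (Anonymous, 2027) aims at the same rate in discounted MDPs (see Appendix A). The running time of these methods is exponential in $\log|\mathcal Q|$.

The second kind only asks an optimizer for a critic that separates the current policy from the demonstrations. SPOIL (Moulin et al., 2025) is of this kind and can be run with neural networks. Its guarantee is of order $\epsilon^{-4}$. The ILeNA paper suggests, from experiments, that the true rate of SPOIL is $\epsilon^{-2}$. It also asks for lower bounds and for better trade-offs between samples and computation. Since non-convex optimization is rarely exact, we study the following question.

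> **Main Question.** What is the sample complexity of value-based imitation when $\mathcal Q$ can be reached only through an approximate optimizer?

**Our Contribution:** In supervised learning, an optimization error of order $\epsilon$ does not affect the sample complexity of a finite class. We show that in imitation learning it multiplies the sample complexity by $\log A/\epsilon^2$.

- Theorem 4.1, our main result, is a lower bound of $\Omega(\log|\mathcal Q|\log A/\epsilon^4)$. SPOIL matches it up to a constant (Proposition 4.2). The bound holds for a contextual bandit with a deterministic expert, and the optimizer only needs to know which states were sampled.
- Theorem 4.3 recovers the whole factor $\log A/\epsilon^2$, up to logarithms of that factor, by keeping samples away from the optimizer.
- Theorem 4.4 shows that this recovery requires an optimizer without memory.

## 1 Notation and Problem Setting

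The MDP has a finite state space $\mathcal S$, an action set $\mathcal A$ of size $A\ge2$, rewards in $[0,1]$ and discount $\gamma$. We write $V^\pi$ for the value of $\pi$ from the initial distribution. The data $(S_i,A_i)_{i\le\tau}$ are drawn independently from the expert's occupancy measure $\mu_{\pi^E}$. A learner *succeeds* if its output $\bar\pi$ satisfies $V^{\pi^E}-V^{\bar\pi}\le\epsilon$.

When $\gamma=0$, Assumption 0.1 says that the reward belongs to $\mathcal Q$. The sup-norm covering number is $\mathcal N_\infty(\mathcal Q,\cdot)$. The letters $c,C,C_0,C_1$ denote positive universal constants.

### 1.1 The Loss Functions

Let $Q(s,\pi)=\sum_a\pi(a|s)Q(s,a)$ and
$$\mathcal L(\pi,Q)=\mathbb E_{(s,a)\sim\mu_{\pi^E}}[Q(s,a)-Q(s,\pi)].$$
Let $\hat{\mathcal L}$ be the corresponding average over the data. The performance-difference lemma (Kakade & Langford, 2002) states that
$$V^{\pi^E}-V^\pi=\mathcal L(\pi,Q^\pi)/(1-\gamma).\tag{1}$$

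### 1.2 The Oracle

A *query* is a vector $w\in\mathbb R^{\mathcal S\times\mathcal A}$ with $\|w\|_1\le2$. A *$\xi$-oracle* returns some $Q\in\mathcal Q$ with
$$\langle w,Q\rangle\ge\sup_{Q'\in\mathcal Q}\langle w,Q'\rangle-\xi.$$
Maximizing $\hat{\mathcal L}(\pi,\cdot)$ is one such query.

An *oracle learner* knows $\mathcal S$, $\mathcal A$ and all numerical parameters. It learns about $\mathcal Q$ only through adaptive queries, and it receives the complete table of each answer. It may randomize, compute without limit and output any policy.

An oracle is:

- **blind** if its answer is a function of the current query;
- **remembering** if its answer is a function of the current and earlier queries;
- **data-aware** if its answer is a function of the current query and the set of sampled states.

A learner is **full-batch** if, in every query, the states carrying nonzero weight are exactly the sampled states. For a deterministic expert, this includes any method that best-responds to softmax policies on $\hat{\mathcal L}$. A full-batch query reveals the sampled states, so against such a learner a blind oracle can act as a data-aware one.

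## 2 Towards the ϵ⁻⁴ Lower Bound

Throughout this section, $\gamma=0$ and $D$ bounds $\log|\mathcal Q|$. We assume
$$\epsilon\le c,\qquad C\epsilon^2\le\xi\le\epsilon,\qquad D\ge C\log\frac{\log A}{\epsilon},\qquad \tau\le c\Big(\frac\xi\epsilon\Big)^2\frac{D\log A}{\epsilon^4}.\tag{2}$$
Set
$$\Delta=16\epsilon,\qquad\theta=\operatorname{artanh}\Delta,\qquad\alpha=\frac{\xi}{300\Delta},\qquad\sigma=\frac\Delta\alpha,$$
$$k=\lfloor\log_2A\rfloor,\qquad M=\lfloor e^{D/4}\rfloor,\qquad K=\lceil C_0(\tau+1)/\Delta^2\rceil.$$
We first fix large constants $C_0,C_1$. For $c$ small enough and $C$ large enough, (2) then gives
$$\Delta\le0.01,\quad\theta\le2\Delta,\quad\alpha\le\tfrac1{300},\quad\sigma\le\tfrac12,\quad\sqrt M\ge C_1Kk\log M.\tag{3}$$

We build rewards and critics with values in $[-1,1]$ and aim for a gap above $2\epsilon$. The map $q\mapsto(1+q)/2$ returns them to $[0,1]$ and halves both gaps and oracle errors.

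### 2.1 Two Rewards That Cannot Both Be Served

Actions are vectors $a\in\{\pm1\}^k$, and any surplus actions are copies of one of these. States are pairs $(i,z)\in[K]\times\{\pm1\}$. Draw the following *latent variables* independently:

- a uniform coordinate $j^*\in[k]$ and a uniform sign $b$;
- uniform signs $\beta_{ij}$ and $\beta'_i$, for $i\in[K]$ and $j\in[k]$;
- reals $v_{ij}$ with density $1/(\pi\cosh v)$.

Put $x_{ij}=v_{ij}+\theta\beta_{ij}$ and $z_i=b\beta_{ij^*}$. The initial state is $(i,z_i)$ with $i$ uniform. At $(i,z)$ the expert plays $z\operatorname{sign}(v_i)$, with the sign taken coordinatewise. The reward is one of
$$r_1((i,z),a)=\frac\Delta k\sum_j\tanh(x_{ij})\,za_j,\qquad r_2((i,z),a)=-b\,a_{j^*}.$$

The density is chosen so that Bayes' rule gives
$$\mathbb E[\beta_{ij}\mid x_{ij}]=\frac{\cosh(x_{ij}+\theta)-\cosh(x_{ij}-\theta)}{\cosh(x_{ij}+\theta)+\cosh(x_{ij}-\theta)}=\Delta\tanh x_{ij}.\tag{4}$$
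To do well on $r_1$, a policy must align $za_j$ with $\tanh x_{ij}$ on many coordinates. By (4), doing so on coordinate $j^*$ costs order $\Delta$ under $r_2$. Knowledge of $j^*$ or $b$ can be used to avoid this conflict.

Let $I\subseteq[K]$ be the set of sampled indices. For $i\in I$, let $\tilde x_i$ be $x_i$ with $\beta_{ij^*}$ replaced by $\beta'_i$. For $i\notin I$, let $\tilde x_i=x_i$. The *view* $W$ consists of the data and $\tilde x$.

**Proposition 2.1.** *Let $\bar\pi$ be any function of $W$ and independent randomness. With probability at least $0.099$, its value is more than $2\epsilon$ below the expert's under at least one of $r_1,r_2$.*

### 2.2 From the View to an Oracle

We now need a small class, independent of the data, and an oracle that reveals nothing beyond $W$.

For $u\in[-1,1]^{K\times k}$, let $P_u$ be the law of the random critic
$$g((i,z),a)=z\langle y_i,a\rangle,\qquad\mathbb P(y_i=\pm e_j)=\frac{1\pm u_{ij}}{2k},$$
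where $y_1,\dots,y_K$ are independent. Put $u=\sigma\tanh x$ and $\tilde u=\sigma\tanh\tilde x$. Under $P_u$, the mean of $\alpha g$ is $r_1$.

Let $\mathcal R$ consist of $M$ independent draws from $P_0$. Let $\mathcal B$ consist of the $2k$ functions $\pm a_j$. Let $\mathcal G$ be an array of $M$ blocks, each containing $M^2$ critics. Define
$$\mathcal Q=\{r_1\}\cup\mathcal B\cup\mathcal R\cup\alpha\mathcal G.$$
This class contains both rewards, and $|\mathcal Q|\le M^4\le e^D$.

We compare two ways of filling $\mathcal G$.

- In the **real experiment**, all entries are independent draws from $P_u$. Given the latent variables, the class is then independent of the data.
- In the **planted experiment**, one uniformly chosen entry of each block is *marked* and drawn from $P_{\tilde u}$ instead.

Let $\mathcal Q_0$ consist of $\mathcal B$, $\mathcal R$ and the marked entries multiplied by $\alpha$.

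**Proposition 2.2** (Core Proposition). *Under (2), the following hold.*

1. *Given the latent variables and the data, the laws of $\mathcal G$ in the two experiments are within total variation $M^{-1/4}$.*
2. *In the planted experiment, run any learner for at most $M$ queries, answering by exact maximization over $\mathcal Q_0$. With probability at least $0.998$, every answer is within $\xi$ of the maximum over $\mathcal Q$.*

*Proof Sketch:* At a sampled index, $P_{\tilde u}$ differs from $P_u$ by $O(\sigma\theta)$ on one of $k$ coordinates. For $\xi$ of order $\epsilon$, this costs $O(\epsilon^4/k)$ in $\chi^2$-divergence. A class of size $e^D$ can therefore absorb the change at about $Dk/\epsilon^4$ indices, which gives the first part.

For the second part, consider how much a query fluctuates across random critics. If the fluctuation is large, a member of $\mathcal R$ beats everything outside $\mathcal Q_0$. If it is small, some marked critic is nearly as good as any unmarked one. Appendix B.2 has the full proof.

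## 3 Algorithm: BaRe

The construction above needs the oracle to know the sample. BaRe (**Ba**gging with **Re**starts) withholds this knowledge.

Rescale critics as $q=(1-\gamma)Q\in[-1,1]$. For a finitely supported weight vector $\lambda\ge0$ on the rescaled class, write
$$|\lambda|=\sum_q\lambda_q,\qquad f_\lambda=\sum_q\lambda_qq,\qquad\pi_\lambda(a|s)\propto e^{f_\lambda(s,a)}.$$
Assume $\epsilon_0:=(1-\gamma)^2\epsilon\le1$, and set
$$J=\lceil\log_2(8\log A/\epsilon_0^2)\rceil,\qquad\kappa=\frac{\epsilon_0}{2J},\qquad\zeta=\frac\kappa{100},\qquad\mathcal N=\mathcal N_\infty\Big(\mathcal Q,\frac{\zeta}{1-\gamma}\Big),$$
$$m=\lceil72\log(\mathcal N+1)/\zeta^2\rceil,\qquad B=\lceil8\log(2A)/\zeta^2\rceil,\qquad\nu=\lceil\log_2(2J/\delta)\rceil.$$

**Algorithm 1: BaRe.** Start from $\lambda_0=0$. For $j=0,\dots,J-1$:

1. Put $R_j=2^{-j}\log A/\kappa$ and
$$\phi_j(h;s,a)=-\log\pi_{\lambda_j+h}(a|s)+(j+1)\kappa|h|.$$
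2. Take $\nu$ fresh batches of $m$ samples. From each batch draw $B$ subsamples, keeping every point independently with probability $1/2$.
3. On each subsample, minimize the average of $\phi_j$ over $\{h\ge0:|h|\le R_j\}$ by $\lceil8R_j/\zeta\rceil$ Frank–Wolfe steps. Use $h=0$ for an empty subsample.
4. Average the $B$ solutions of each batch. This gives $\nu$ candidates.
5. Choose the candidate $h$ with the least average $\phi_j$ on $\lceil C\nu/\zeta^2\rceil$ fresh samples. Set $\lambda_{j+1}=\lambda_j+h$.

**Result:** the softmax policy $\pi_{\lambda_J}$.

Each Frank–Wolfe step is one best-response query on one subsample.

## 4 Analysis

All proofs are in Appendix B.

### 4.1 Full-Batch Learners and Data-Aware Oracles

**Theorem 4.1** (Main theorem). *Assume (2). For every oracle learner that uses $\tau$ samples and at most $e^{D/4}$ queries, there are an MDP with $\gamma=0$, a deterministic expert, a class with $\log|\mathcal Q|\le D$ satisfying Assumption 0.1, and a data-aware $\xi$-oracle such that*
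$$\mathbb P\big(V^{\pi^E}-V^{\bar\pi}>\epsilon\big)\ge1/25.$$
*If the learner is full-batch, the oracle can be taken to be blind.*

The matching upper bound is the argument of Moulin et al. (2025), specialized to finite classes.

**Proposition 4.2.** *Let $\gamma=0$, $\epsilon\le1$ and $\log|\mathcal Q|\le D$ with $D\ge1$. Under Assumption 0.1 and with any $(\epsilon/2)$-oracle, the average of SPOIL's iterates succeeds with probability $0.99$, using $O(D\log A/\epsilon^4)$ samples and $O(\log A/\epsilon^2)$ queries.*

For $\xi=\epsilon/2$, the minimax sample complexity in the model of Theorem 4.1 is therefore $\Theta(D\log A/\epsilon^4)$. Raising the number of queries from $O(\log A/\epsilon^2)$ to $e^{D/4}$ saves at most a constant factor in samples.

### 4.2 Blind Oracles

**Theorem 4.3.** *Under Assumption 0.1, run BaRe with a blind $\xi$-oracle, where $\xi\le(1-\gamma)\epsilon/(200J)$. It succeeds with probability at least $1-\delta$, using*
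$$O\left(\frac{J^3\log(2J/\delta)\,\log(\mathcal N+1)}{(1-\gamma)^4\epsilon^2}\right)$$
*samples and a number of queries polynomial in $\log A$, $1/\epsilon_0$ and $\log(1/\delta)$.*

Here $J=O(\log\log(2A)+\log(2/\epsilon_0))$, so the sample bound has no factor $\log A$.

### 4.3 Remembering Oracles

**Theorem 4.4.** *Let $A\ge16$, $\xi\in(0,1]$, $\Lambda=\log(\log A/\xi)$ and $D\ge C\Lambda/\xi$. Consider an oracle learner that makes any finite number of queries, each supported on sampled states, and uses*
$$\tau\le c\,\xi D\log A/\Lambda^2$$
*samples. There are an MDP with $\gamma=0$, an optimal deterministic expert, a class with $\log|\mathcal Q|\le D$ satisfying Assumption 0.1, and a remembering $\xi$-oracle such that $V^{\pi^E}-V^{\bar\pi}>1/2$ with probability at least $1/2$.*

At constant accuracy and tolerance, this matches Proposition 4.2 up to a factor $(\log\log A)^2$. In that regime, data splitting gains almost nothing against an optimizer that carries information between calls, as a warm start does.

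## 5 Discussion

**Trading Samples for Computation.** For full-batch learners with approximate best responses, no choice of actor, critic schedule or post-processing beats $\epsilon^{-4}$ with subexponentially many queries. Theorems 4.1 and 4.3 show that the rate depends on whether the optimizer's errors can be correlated with the whole sample.

**Discounted MDPs.** In the construction of Section 2, redraw the state from the initial distribution after every step. Add all constant shifts in $[0,\gamma/(1-\gamma)]$ to the class, and let the oracle add the best shift. Assumption 0.1 then holds, and value gaps are multiplied by $1/(1-\gamma)$. At tolerance $(1-\gamma)\epsilon/2$, the lower bound becomes $\Omega(D\log A/((1-\gamma)^4\epsilon^4))$, where $D$ refers to the class before shifting.

**Future Work.** Our results leave three gaps.

- SPOIL's horizon factor is $(1-\gamma)^{-8}$, so the optimal horizon exponent is undetermined.
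- Theorem 4.1 does not cover $\xi<C\epsilon^2$, which includes exact oracles. We do not claim that its factor $(\xi/\epsilon)^2$ is optimal.
- Theorem 4.4 is nearly tight only at constant accuracy.

## A Related Work

| Access to $\mathcal Q$ | Samples | Source |
|---|---|---|
| Enumeration | $O(D/\epsilon^2)$ | Joshi et al. (2025) |
| Any approximate oracle | $O(D\log A/\epsilon^4)$ | Moulin et al. (2025), Proposition 4.2 |
| Full-batch learner or data-aware oracle | $\Omega(D\log A/\epsilon^4)$ | Theorem 4.1 |
| Blind oracle on subsamples | $O(J^3\log(2J)\,D/\epsilon^2)$ | Theorem 4.3 |
| Remembering oracle, constant $\epsilon$ | $\Omega(D\log A/(\log\log A)^2)$ | Theorem 4.4 |

*Table 1: Results for $\gamma=0$, $D=\log|\mathcal Q|$ and constant confidence.*

**Value-based imitation.** Viano et al. (2026) prove offline lower bounds when only the expert's value function is realizable. Their hardness comes from distribution shift over several steps. Ours holds in one step and under Assumption 0.1.

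The questions studied here come from the ILeNA paper. We do not use its Theorem 4.4, because the following example contradicts it. Take one state, $\gamma=0$ and $\mathcal Q=\{(1,0,\frac34),(0,1,\frac34)\}$, and let the expert play the third action. Use $\mathcal Q$ as its own cover and choose the initial critic in it.

ILeNA's actor projects $\eta Q$ onto the simplex for a single critic $Q$. For the prescribed $\eta\ge4$, this gives the first or the second action. The output's values under the two possible rewards thus sum to 1, and the data are identical in the two cases. For one of the rewards, the gap is at least $1/4$ with probability at least $1/2$, for every $\tau$. The step that fails is Lemma B.10 of that paper, which applies Hedge's guarantee to losses depending on the critic drawn in the same bucket.

**Oracles and generalization.** Hazan & Koren (2016) show that optimization oracles do not make online learning efficient. Feldman (2016) and Amir et al. (2021) exhibit generalization failures of empirical minimizers and full-batch methods in convex optimization. Those results do not cover imitation learners that may output any policy.

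With two actions, controlling $\sup_Q\mathcal L(\pi,Q)$ is a one-sided form of multiaccuracy (Hébert-Johnson et al., 2018). Okoroafor et al. (2025) and Noarov & Roth (2026) obtain near-optimal rates for related binary-label problems, the former with an ERM oracle.

**Borrowed techniques.** The planting step is the soft-covering and likelihood-encoder argument from information theory (Cuff, 2013). The restarts in BaRe adapt recursive regularization (Allen-Zhu, 2018; Foster et al., 2019), with an unsquared penalty as in Ekeland (1974). Its averaging is bagging (Breiman, 1996), whose stability is studied by Soloff et al. (2024). Our stability bound uses the membership-information argument of Steinke & Zakynthinou (2020). The construction for Theorem 4.4 adapts the row-fingerprinting protocol of Chakrabarti et al. (2009).

## B Omitted Proofs and Lemmas

### B.1 Proof of Proposition 2.1

**The view is independent of $(j^*,b)$.** The sampled indices are independent of the latent variables. Fix them, together with $(j^*,b)$.

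For $i\in I$, the sign $z_i=b\beta_{ij^*}$ is uniform and independent of $(v_i,\tilde x_i)$. Moreover, $(\tilde x_i-v_i)/\theta$ is a uniform sign vector independent of $v_i$. For $i\notin I$, the view contains only $x_i$. None of these laws depends on $(j^*,b)$, and different indices are independent.

It also follows that, given $(W,j^*,b)$, the signs $\beta_{ij^*}$ for $i\notin I$ are independent, with means given by (4).

**The values.** Include the learner's randomness in $W$. Write the mean action of $\bar\pi$ at $(i,z)$ as $p_i+zd_i$, where $p_i,d_i\in[-1,1]^k$. Its values under the two rewards are
$$V_1=\frac{\Delta}{Kk}\sum_{i,j}\tanh(x_{ij})(d_{ij}+z_ip_{ij}),\qquad V_2=-\frac1K\sum_i(bp_{ij^*}+\beta_{ij^*}d_{ij^*}).$$
The following are functions of $W$:
$$\Gamma_j=\frac1K\sum_{i\notin I}\tanh(x_{ij})d_{ij},\qquad\bar\Gamma=\frac1k\sum_j\Gamma_j,\qquad\bar p_j=\frac1K\sum_ip_{ij}.$$

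The expert's values $V_1^E,V_2^E$ are given by the same formulas with $p=0$ and $d=\operatorname{sign}(v)$. Since $\mathbb E|\tanh v_{ij}|=2/\pi$ and $\tanh$ is 1-Lipschitz, the mean of $V_1^E$ is at least $\Delta(2/\pi-\theta)$. The mean of $V_2^E$ is zero.

Apply Chebyshev's inequality to the learner's values given $(W,j^*,b)$, and to the expert's values given $(j^*,b)$. Each variance is at most $1/K$. The indices in $I$ contribute at most $\tau/K$ to each error. For $i\notin I$, the conditional mean of $z_i$ has magnitude at most $\Delta$. Hence, for $C_0$ large, with probability at least $0.999$,
$$V_1\le\Delta\bar\Gamma+\Delta^2+\tfrac\Delta{100},\qquad V_1^E\ge\Delta\big(\tfrac2\pi-\theta\big)-\tfrac\Delta{100},$$
$$V_2\le-b\bar p_{j^*}-\Delta\Gamma_{j^*}+\tfrac\Delta{100},\qquad V_2^E\ge-\tfrac\Delta{100}.$$

**The two cases.** If $\bar\Gamma\le1/3$, these inequalities and (3) give $V_1^E-V_1>\Delta/8$.

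If $\bar\Gamma>1/3$, then at least a fifth of the coordinates have $\Gamma_j\ge1/6$, because every $\Gamma_j\le1$. Given $W$, the pair $(j^*,b)$ is uniform. So with conditional probability at least $1/10$, both $\Gamma_{j^*}\ge1/6$ and $b\bar p_{j^*}\ge0$. The inequalities then give $V_2^E-V_2\ge\Delta/6-\Delta/50>\Delta/8$.

Since $\Delta/8=2\epsilon$, the claim holds with probability at least $0.1-0.001$. ∎

### B.2 Proof of the Core Proposition

We use two published results.

- **Hoffmann-Jørgensen's inequality** (Ledoux & Talagrand, 1991, Proposition 6.7). If $X$ is a sum of independent symmetric variables bounded in magnitude by $s$, then $\mathbb P(|X|>2t+s)\le4\,\mathbb P(|X|>t)^2$.
- **The net theorem** (Blumer et al., 1989). For a family of VC dimension $d$ and $p\le1/2$, a sample of $O((d\log(1/p)+\log(1/\delta))/p)$ independent points meets every member of probability at least $p$, with probability at least $1-\delta$.

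For a query $w$ and a random critic $g$ as in Section 2.2,
$$\langle w,g\rangle=\sum_i\langle\omega_i,y_i\rangle,\qquad\omega_i=\sum_{z,a}w((i,z),a)\,za,\qquad\sum_i\|\omega_i\|_\infty\le2.$$
Let $X$ be this sum under $P_0$. Define $t=t(w)$ as the largest number such that $\mathbb P(|X|\ge t)\ge M^{-1/2}$.

**Lemma B.1.** *Let $Y=\langle w,g\rangle$ with $g\sim P_{u'}$, for any $u'\in[-1,1]^{K\times k}$. Then*
$$\mathbb P(X\ge t)\ge\frac1{2\sqrt M},\qquad\mathbb P(|Y-\mathbb EY|\le2t)\ge\frac12,\qquad\mathbb P(|Y-\mathbb EY|>64t)\le M^{-5}.$$

*Proof.* The first claim follows from the symmetry of $X$.

Let $s=\max_i\|\omega_i\|_\infty$. If $s=0$ there is nothing more to prove. Otherwise, some summand has magnitude $s$ with probability at least $1/k$. Its sign is uniform, so $\mathbb P(|X|\ge s)\ge1/(2k)$. By (3), $s\le t$.

We claim that $\mathbb EX^2\le2t^2$. This is clear if $\mathbb EX^2\le s^2$. Otherwise
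$$\mathbb EX^4\le3(\mathbb EX^2)^2+s^2\mathbb EX^2\le4(\mathbb EX^2)^2.$$
The Paley–Zygmund inequality then gives $\mathbb P(X^2\ge\mathbb EX^2/2)\ge1/16\ge M^{-1/2}$, which proves the claim.

The coordinate selected by $y_i$ is uniform under every $P_{u'}$. Thus $\operatorname{Var}Y\le\mathbb EX^2$, and Chebyshev's inequality gives the second assertion.

We have $\mathbb P(|X|>t)<M^{-1/2}$. Four applications of Hoffmann-Jørgensen's inequality, at levels $t,3t,7t,15t$, give
$$\mathbb P(|X|>31t)\le4^{15}M^{-8}.$$
Let $Y'$ be an independent copy of $Y$. Multiplying the summands of $Y-Y'$ by independent uniform signs preserves its law and expresses it as a difference of two variables distributed as $X$. Hence $\mathbb P(|Y-Y'|>62t)\le2\cdot4^{15}M^{-8}$. By the second assertion applied to $Y'$,
$$\mathbb P(|Y-\mathbb EY|>64t)\le2\,\mathbb P(|Y-Y'|>62t)\le4^{16}M^{-8}\le M^{-5}.\qquad∎$$

**Part 1.** The arrays $u$ and $\tilde u$ differ only at entries $(i,j^*)$ with $i\in I$, and there by at most $2\sigma\theta$. For such an $i$, the $\chi^2$-divergence between the two laws of $y_i$ is
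$$\frac{(\tilde u_{ij^*}-u_{ij^*})^2}{k(1-u_{ij^*}^2)}\le\frac{22\sigma^2\Delta^2}{k}.$$
Since $\sigma\Delta=300\Delta^3/\xi$, the bound on $\tau$ in (2) gives
$$1+\chi^2(P_{\tilde u}\|P_u)\le\exp(22\tau\sigma^2\Delta^2/k)\le\sqrt M.$$

The likelihood ratio of a planted block is the average of $dP_{\tilde u}/dP_u$ over its $M^2$ entries. Its variance in the real experiment is therefore at most $M^{-3/2}$. Over $M$ independent blocks, the $\chi^2$-divergence is at most $(1+M^{-3/2})^M-1\le2M^{-1/2}$. Total variation is at most half the square root of this quantity.

**Part 2.** Condition on the latent variables and the data. Each set $\{g:\langle w,g\rangle\ge s\}$ is a halfspace in $y\in\mathbb R^{Kk}$, and halfspaces have VC dimension $Kk+1$. By the net theorem and (3), with probability at least $0.999$ both of the following hold:

- $\mathcal R$ meets every halfspace of $P_0$-probability at least $1/(2\sqrt M)$.
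- The marked critics meet every halfspace of $P_{\tilde u}$-probability at least $1/2$.

Let $\mu$ and $\tilde\mu$ be the means of $\langle w,g\rangle$ under $P_u$ and $P_{\tilde u}$. They satisfy $|\mu|\le2\sigma$ and $|\mu-\tilde\mu|\le4\sigma\theta\le4\Delta$. On the event above, Lemma B.1 gives, for all $w$ simultaneously,
$$\max_{Q\in\mathcal Q_0}\langle w,Q\rangle\ge\max\{t,\ \alpha(\tilde\mu-2t)\}.\tag{5}$$

In the run under consideration, the queries depend only on the data, $\mathcal Q_0$ and the learner's randomness. They are thus independent of the unmarked critics. There are at most $M^4$ pairs of a query and an unmarked critic, and $\langle w,r_1\rangle=\alpha\mu$. By Lemma B.1, with probability at least $1-1/M$, every query satisfies
$$\langle w,Q\rangle\le\alpha(\mu+64t)\quad\text{for all }Q\in\mathcal Q\setminus\mathcal Q_0.\tag{6}$$

If $t\ge4\Delta$, the right side of (6) is at most $2\Delta+t/2\le t$. By (5), the answer is then exactly optimal. If $t<4\Delta$, it is suboptimal by at most
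$$\alpha(4\Delta+66t)\le268\alpha\Delta\le\xi.\qquad∎$$

### B.3 Proof of the Main Theorem

Choose the reward uniformly from $\{r_1,r_2\}$, independently of everything else. Given the marks, define the oracle as follows. It maximizes over $\mathcal Q_0$, breaking ties in a fixed order in which marked critics are listed by block. If that answer is not within $\xi$ of optimal, it returns an exact maximizer over $\mathcal Q$ instead. This is always a $\xi$-oracle.

In the planted experiment, $\mathcal Q_0$ can be generated from $W$ and independent randomness. Proposition 2.1 therefore applies to the run that always answers from $\mathcal Q_0$. By Proposition 2.2, this run equals the actual run with probability at least $0.998$. So the actual gap exceeds $2\epsilon$ with probability at least $0.099/2-0.002$.

In the real experiment, mark one entry $g$ of each block with probability proportional to $(dP_{\tilde u}/dP_u)(g)$, using an independent seed. This is exactly the conditional law of the marks given $\mathcal G$ in the planted experiment. The two joint laws are therefore within total variation $M^{-1/4}$. The gap in the real experiment exceeds $2\epsilon$ with probability at least
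$$0.099/2-0.002-M^{-1/4}\ge1/25.$$

By averaging, fix the latent variables, $\mathcal R$, $\mathcal G$, the reward and the seed so that this bound still holds. The MDP, expert and class are now fixed, and the data are independent draws from the expert. The marks depend on the data only through $I$, so the oracle is data-aware. A full-batch query determines $I$, so for a full-batch learner the same rule defines a blind oracle. Rescaling to $[0,1]$ completes the proof. ∎

### B.4 Proof of Proposition 4.2

Take $N=\lceil32\log A/\epsilon^2\rceil$ and $\eta=\sqrt{2\log A/N}$. Let $\pi_n\propto\exp(\eta\sum_{l<n}Q_l)$, where $Q_n$ is the answer to the query $\hat{\mathcal L}(\pi_n,\cdot)$. Let $\bar\pi$ be the state-wise average of $\pi_1,\dots,\pi_N$.

Apply the exponential-weights regret bound at each $S_i$ against the action $A_i$. This gives
$$\frac1N\sum_n\hat{\mathcal L}(\pi_n,Q_n)\le\sqrt{2\log A/N}\le\epsilon/4.$$
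Hence $\hat{\mathcal L}(\bar\pi,r)\le3\epsilon/4$ for the true reward $r$.

Whatever the oracle does, $\bar\pi$ belongs to a fixed set of at most $e^{ND}$ policies. By Hoeffding's inequality and a union bound, $O(ND/\epsilon^2)$ samples ensure $\mathcal L(\pi,r)\le\hat{\mathcal L}(\pi,r)+\epsilon/4$ throughout this set, with probability $0.99$. Now apply (1). ∎

### B.5 Proof of Theorem 4.3

The loss $\ell(f;s,a)=\log\sum_{a'}e^{f(s,a')}-f(s,a)$ is nonnegative and convex in $f$. It is 2-Lipschitz in $\max_{a'}|f(s,a')|$. If $\pi$ is the softmax of $f$, Hoeffding's lemma gives
$$\ell(f+g;s,a)\le\ell(f;s,a)-[g(s,a)-g(s,\pi)]+\tfrac12\|g\|_\infty^2.\tag{7}$$

Fix a phase, condition on earlier phases, and drop the index $j$. Put $\mathcal H=\{h\ge0:|h|\le R\}$ and $\Phi(h)=\mathbb E\,\phi(h;s,a)$.

**Optimization.** The Frank–Wolfe linear subproblem is solved by either $0$ or mass $R$ on the oracle's answer. Its error is at most $R(1-\gamma)\xi\le R\zeta$. By (7), with step $\eta_n=2/(n+2)$ the suboptimality satisfies
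$$e_{n+1}\le(1-\eta_n)e_n+\eta_nR\zeta+2R^2\eta_n^2.$$
By induction, $e_n\le R\zeta+8R^2/(n+2)$ for $n\ge1$. The solution $h_U$ on a subsample $U$ is therefore $2R\zeta$-optimal on $U$. Because the oracle is blind, $h_U$ depends only on the samples in $U$.

**Lemma B.2.** *Each candidate $\bar h$ satisfies $\mathbb E\,\Phi(\bar h)\le\inf_{\mathcal H}\Phi+8R\zeta$.*

*Proof.* First consider the exact average $\hat h=\mathbb E_Uh_U$. Draw $m+1$ samples $Z_i$ and a uniform subset $U\subseteq[m+1]$. Given the samples, set
$$h^{+i}=\mathbb E[h_U\mid i\in U],\qquad h^{-i}=\mathbb E[h_U\mid i\notin U].$$
Then $h^{-i}$ is independent of $Z_i$ and is distributed as $\hat h$. So $\mathbb E\,\phi(h^{-i};Z_i)=\mathbb E\,\Phi(\hat h)$. For any fixed $h^*\in\mathcal H$, convexity gives
$$\frac1{m+1}\sum_i\mathbb E\,\phi(h^{+i};Z_i)\le\frac2{m+1}\mathbb E\sum_{i\in U}\phi(h_U;Z_i)\le\Phi(h^*)+2R\zeta.\tag{8}$$

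Map each rescaled critic to a nearest member of a $\zeta$-cover with values in $[-1,1]$. Let $T_h$ be the distribution obtained by pushing $h/R$ forward and assigning the remaining mass to one extra symbol. The map $h\mapsto T_h$ is affine, and
$$|\phi(h;Z)-\phi(h';Z)|\le3R\|T_h-T_{h'}\|_1+4R\zeta.\tag{9}$$

Given the samples, draw $Y\sim T_{h_U}$. The membership indicators of $U$ are independent, so their mutual informations with $Y$ sum to at most $\log(\mathcal N+1)$. By Pinsker's inequality, the $i$-th is at least $\frac18\|T_{h^{+i}}-T_{h^{-i}}\|_1^2$. Hence
$$\frac1{m+1}\sum_i\|T_{h^{+i}}-T_{h^{-i}}\|_1\le\sqrt{\frac{8\log(\mathcal N+1)}{m+1}}\le\frac\zeta3.$$
Together with (8) and (9), this gives $\mathbb E\,\Phi(\hat h)\le\inf_{\mathcal H}\Phi+7R\zeta$.

Finally, given the batch, $\bar h$ averages $B$ independent copies of $h_U$. The penalty $|\bar h|$ is unbiased for $|\hat h|$. At every state, Hoeffding's lemma gives
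$$\mathbb E\max_a|f_{\bar h}(s,a)-f_{\hat h}(s,a)|\le R\sqrt{2\log(2A)/B}\le R\zeta/2.$$
Replacing $\hat h$ by $\bar h$ therefore costs at most $R\zeta$. ∎

**Validation.** By Markov's inequality, some candidate has excess at most $16R\zeta$ with probability at least $1-2^{-\nu}$. Since $|\phi(h;Z)-\phi(0;Z)|\le3R$, validation estimates every candidate's $\Phi(h)-\Phi(0)$ within $R\zeta$, with probability at least $1-\delta/(2J)$. So with probability at least $1-\delta$, every phase returns a point with excess at most $18R_j\zeta\le R_j\kappa/2$. Assume this event.

**Restarts.** Let $G_j(\lambda)=\mathbb E\,\ell(f_\lambda;s,a)+j\kappa|\lambda|$. We prove by induction that
$$G_j(\lambda_j+h)\ge G_j(\lambda_j)-2^{-j}\log A\qquad\text{for all }h\ge0.\tag{10}$$
For $j=0$, this holds because $G_0\ge0$ and $G_0(0)=\log A$. If it holds for $j$, then
$$G_{j+1}(\lambda_j+h)-G_{j+1}(\lambda_j)\ge\kappa(|h|-R_j).$$
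Restricting to $|h|\le R_j$ thus leaves the infimum over $h\ge0$ unchanged. The point $\lambda_{j+1}$ is within $R_j\kappa/2=2^{-j-1}\log A$ of that infimum. Since $\lambda_{j+1}\ge\lambda_j$, this proves (10) for $j+1$.

Now take $j=J$, and let $h$ put mass $\epsilon_0/2$ on any rescaled critic $q$. By (7) and (10),
$$\mathcal L(\pi_{\lambda_J},q)\le J\kappa+\frac{\epsilon_0}4+\frac{2^{1-J}\log A}{\epsilon_0}\le\epsilon_0.$$
Equation (1) gives $V^{\pi^E}-V^{\pi_{\lambda_J}}\le\epsilon$. The algorithm uses $O(J\nu m)$ samples and at most $\sum_j\nu B\lceil8R_j/\zeta\rceil$ queries. ∎

### B.6 Proof of Theorem 4.4

**The instance.** Let $k$ be the largest integer with $(8k)^k+1\le A$. Then $k=\Omega(\log A/\Lambda)$. Let $m=\lceil4/\xi\rceil$, and let $p$ be a prime in $[8k/\xi,16k/\xi]$. States are uniform on $[n]\times[8k]$, with $n$ chosen below. We call $i$ the *row* and $o$ the *color* of the state $(i,o)$.

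Use $(8k)^k+1$ of the actions, and give all others value 0 under every critic. Independently at each state, label the used actions by a uniformly random bijection with $\{*\}\cup[8k]^k$. The expert plays the action labeled $*$. That action has reward 1 and all others have reward 0.

A *test* is a triple $(l,z,y)\in\{0,\dots,k\}\times\mathbb F_p^2$. A word $x\in[8k]^k$ passes it at a state of color $o$ if
$$o\notin\{x_1,\dots,x_l\}\qquad\text{and}\qquad\sum_{t\le l}x_tz^t=y\ \text{ in }\mathbb F_p.$$
A critic is described by at most $m$ tests for each row. It equals 1 on $*$ and on every word that passes one of its row's tests, and it equals 0 elsewhere.

The critic with no tests is the reward. Also,
$$\log|\mathcal Q|\le nm\log(1+(k+1)p^2)=O(n\Lambda/\xi).$$
We can therefore choose $n=\Theta(\xi D/\Lambda)$ with $\log|\mathcal Q|\le D$. The hypothesis on $\tau$ then gives $\tau\le nk/10$.

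**The oracle.** For each row, the oracle lists the colors of the states that have carried nonzero weight so far, including in the current query. The list is in order of first appearance. On a query $w$, the oracle finds the first exact maximizer in a fixed order of descriptions. It then modifies each row whose list $(o_1,\dots,o_l)$ has $l\le k$, in two steps.

1. If the row has $m$ tests, it deletes one. The sets of state-action pairs passing only a given test are disjoint. So it can choose a deletion that affects at most a $1/m$ fraction of the row's $|w|$-mass.
2. It adds the test $(l,z,\sum_{t\le l}o_tz^t)$. At a queried state, a passing word avoids that state's color, so its prefix differs from the list. Such a word passes for at most $k$ values of $z$, because a nonzero polynomial of degree at most $k$ has at most $k$ roots. So the oracle can choose $z$ to affect at most a $k/p$ fraction of the row's $|w|$-mass.

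It makes the first admissible choice in each step. The total loss is at most $2(1/m+k/p)\le\xi$, so this is a remembering $\xi$-oracle. Given the queries, its choices depend on the labels only at sampled states.

**The learner's value.** Fix the sampled states and the learner's randomness. Consider an unsampled state $s$ in a row with fewer than $k$ samples, and fix the labels at all other states.

Let $E$ consist of $*$ and all words that begin with the row's final list. Then $|E|\ge9$. Every answer contains a test for some prefix of that list, and the list avoids the color of $s$. Hence every answer equals 1 on all of $E$ at $s$.

By induction on the queries, permuting the labels in $E$ at $s$ changes neither the transcript nor the set $E$. The labelings at $s$ thus split into classes. On each class the output policy is constant, and the position of $*$ is uniform over at least nine actions. The learner's expected reward at $s$ is therefore at most $1/9$.

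At most a tenth of the rows contain $k$ or more samples, and at most a $1/80$ fraction of the states is sampled. It follows that
$$\mathbb E\,V^{\bar\pi}\le\frac1{10}+\frac1{80}+\frac19<\frac14.$$
Some fixed labeling satisfies the same bound. Since $V^{\pi^E}=1$, Markov's inequality completes the proof. ∎
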